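\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newcommand{\tr}{\mathrm{Tr}\,}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Estimation of a Generic Block Variance Profile from the Singular Values of a Large Rectangular Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe one $N\times M$ random matrix. Its entries become independent after unknown unitary changes of basis on both sides, and their variances are constant on the blocks of an $L\times K$ grid. The case $K=1$ is the classical problem of estimating the eigenvalues of a covariance matrix and their multiplicities. For larger grids, Girko's equations give the limiting distribution of the singular values, and we ask whether they can be inverted.

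We assume that $N/M\to c\neq1$ and that an explicit algebraic curve attached to the profile is smooth. For each choice of block sizes, this excludes only a proper algebraic set of variances. We prove that the limiting distribution then determines all $LK$ variances and all block sizes, up to relabeling, among profiles on grids of at most that size. Up to a subdivision of the blocks, it also determines them among profiles on any grid in which no union of row blocks has the size of a union of column blocks. For known $L$ and $K$ we deduce a consistent moment estimator that needs no separation of clusters. It satisfies a central limit theorem at rate $M$ for complex Gaussian entries with positive variances. Generic identifiability, given a bound on the number of blocks, is also proved for Hermitian block profiles of the maximal size.
\end{abstract}

\section{Introduction}

Many procedures in array processing and wireless communications require the eigenvalues of a covariance matrix. When the dimension $N$ is comparable to the number $M$ of observations, the sample eigenvalues do not estimate them consistently. Consistent estimators are obtained by inverting the equation that describes the limiting sample spectrum.

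For independent and identically distributed observations, this inversion is well understood. Nonparametric methods are given in \cite{Karoui,LW}. When the covariance matrix has $L$ distinct eigenvalues, Mestre \cite{Mestre} estimates them under a separability condition, which requires $L$ clusters in the sample spectrum. Moment methods \cite{Rao,BCY} avoid this condition. In particular, Yao, Kammoun and Najim \cite{YKN} show that the moment equations have a unique solution, which estimates the eigenvalues and their multiplicities at rate $M$.

These estimators assume that the columns of the data matrix are independent and share one covariance. In this article, the structure of the columns is unknown as well. Split the rows into $L$ blocks of sizes $N_i$ and the columns into $K$ blocks of sizes $M_j$. We observe
\begin{equation}\label{eq:model}
{\bf Y}_N={\bf A}_N{\bf Z}_N{\bf B}_N^H ,
\end{equation}
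where ${\bf A}_N$ and ${\bf B}_N$ are unknown unitary matrices, and ${\bf Z}_N$ has independent centered entries with variance $\rho_{ij}$ on block $(i,j)$. The $\rho_{ij}$ are the eigenvalues of the covariance matrix of $\mathrm{vec}({\bf Y}_N)$, with multiplicities $N_iM_j$. This is the block form of the jointly correlated channel model of \cite{TLV,Weich}. For Gaussian entries and $K=1$, it is the model of \cite{YKN}. The problem is invariant under rotations on both sides, so it is natural to work with the singular values of ${\bf Y}_N$.

Their limiting distribution is given by a system of $L+K$ coupled equations \cite{Girko,HLN07}. The spectrum reveals only the sum of the $L$ row unknowns and the sum of the $K$ column unknowns, and each of these sums determines the other. For $K=1$ the second sum has one term, on which the known inversion formulas rest. For $L,K\ge2$, it is not clear that the parameters can be identified at all.

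Several works address neighboring inverse problems. Hayase \cite{Hayase} proves identifiability for compound Wishart and signal-plus-noise models. Ying \cite{Ying} gives a numerical method for free deconvolution when both factors are unknown members of one-parameter families. Johnstone, Wu and Xie \cite{JWX} study moment estimators in mixed models with known designs, under a Jacobian condition that they verify for certain nested models. Closest to our question, \cite{Hear} shows that the limiting spectrum does not in general determine a profile of zeros and ones shaped as a Young diagram. We know of no earlier result that recovers a profile with $L,K\ge2$ and freely varying entries.

We show that such failures are exceptional. Suppose that $N/M\to c\ne1$. We call a profile \emph{regular} if an explicit algebraic curve is smooth; this holds for almost all variances, whatever the block sizes. Our main result is that the limiting spectrum of a regular profile determines it, up to relabeling, among all profiles with at most $L$ row blocks and $K$ column blocks. Competitors with more blocks are also covered, under a condition on their block sizes that cannot be omitted. The proof recovers the individual unknowns from their sum: together with the constants, they span the space of functions on the curve whose poles are bounded by those of the sum. For known $L$ and $K$, we then obtain a consistent estimator and, for complex Gaussian entries with positive variances, its fluctuations.

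Section \ref{sec:back} sets out the assumptions and introduces the curve. Identifiability and consistency are proved in Section \ref{sec:est}, and the central limit theorem in Section \ref{sec:clt}. Section \ref{sec:ex} contains examples and the Hermitian analogue, and Section \ref{sec:disc} discusses the limits of the results. Three proofs are deferred to the appendices.

\section{Main assumptions and general background}\label{sec:back}

\subsection{Notations}

An $L\times K$ \emph{profile} is a triple $\theta=(\brho,{\bf p},{\bf q})$. Here $\brho=(\rho_{ij})$ is an $L\times K$ matrix with nonnegative entries, ${\bf p}\in(0,\infty)^L$, ${\bf q}\in(0,\infty)^K$ and $\sum_jq_j=1$. Its \emph{ratio} is $c=\sum_ip_i$. A \emph{relabeling} permutes the row indices and the column indices. We write
$$
n=L+K,\qquad \Delta=\binom nL,\qquad p(I)=\sum_{i\in I}p_i,\qquad q(J)=\sum_{j\in J}q_j .
$$
The order of a meromorphic function at a point $P$ is denoted by $\ord_P$. Primes always refer to a second profile $\theta'$.

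\subsection{Main assumptions}

\begin{assumption}\label{a1}
The matrix ${\bf Y}_N$ is given by \eqref{eq:model}, with $Z_{ab}=\sqrt{\rho_{ij}}\,X_{ab}$ when row $a$ is in block $i$ and column $b$ is in block $j$.
\end{assumption}

\begin{assumption}\label{a2}
The matrix $\brho$ is fixed. As $N,M\to\infty$, we have $N_i/M\to p_i>0$ and $M_j/M\to q_j>0$.
\end{assumption}

\begin{assumption}\label{a3}
The $X_{ab}$ are taken from an infinite array of i.i.d.\ complex variables with mean zero, variance one and a finite moment of some order larger than four.
\end{assumption}

For the fluctuations we use a stronger condition.

\emph{Assumption 3b:} The $X_{ab}$ are in addition standard circular complex Gaussian variables.

\subsection{Background on the limiting spectrum}

Consider the system, in the unknowns ${\bf x}\in\C^L$ and ${\bf y}\in\C^K$,
\begin{equation}\label{eq:sys}
x_iu_i=p_it,\qquad y_jv_j=q_jt,\qquad\text{where}\quad u_i=1-\sum_j\rho_{ij}y_j,\quad v_j=1-\sum_i\rho_{ij}x_i .
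\end{equation}
The map $({\bf x},{\bf y})\mapsto(x_iu_i,y_jv_j)_{i,j}$ is tangent to the identity at the origin. Hence \eqref{eq:sys} has a unique solution that is holomorphic near $t=0$ and vanishes there. Its Taylor coefficients are polynomials in $\theta$. Put $f=\sum_ix_i$ and $g=\sum_jy_j$. Summing the equations gives
\begin{equation}\label{eq:fg}
f-ct=g-t={\bf x}^T\brho\,{\bf y}=\sum_{k\ge1}m_k(\theta)\,t^{k+1},
\end{equation}
where the last equality defines the polynomials $m_k$. For instance, $m_1=\sum_{i,j}p_iq_j\rho_{ij}$.

\begin{theorem}[{\cite{Girko}, \cite[Theorems 2.4 and 2.5]{HLN07}}]\label{th:lsd}
Under Assumptions \ref{a1}--\ref{a3}, the eigenvalue distribution of $M^{-1}{\bf Y}_N^H{\bf Y}_N$ converges weakly, almost surely, to the probability measure $F_\theta$ characterized by
$$
g(t)=\int\frac{t}{1-t\lambda}\,F_\theta(d\lambda).
$$
Each of the functions $x_i/p_i$ and $y_j/q_j$ has a representation of this form, for some probability measure on $[0,\infty)$.
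\end{theorem}

We have $\|{\bf Y}_N\|\le\|(X_{ab})\|\sum_{i,j}\sqrt{\rho_{ij}}$, and $\|(X_{ab})\|/\sqrt M$ is almost surely bounded \cite[Chapter 5]{BS}. Thus $F_\theta$ has compact support and
\begin{equation}\label{eq:mom}
\hat m_k\triangleq\frac1M\tr\Big(\frac1M{\bf Y}_N{\bf Y}_N^H\Big)^k\xrightarrow{a.s.}m_k(\theta)=\int\lambda^kF_\theta(d\lambda).
\end{equation}

One operation never changes $F_\theta$. We call $\theta'$ a \emph{subdivision} of $\theta$ if there are surjections $\alpha$ and $\beta$, from the row and column indices of $\theta'$ to those of $\theta$, such that
\begin{equation}\label{eq:sub}
\begin{aligned}
p'(\alpha^{-1}(i))&=p_i, &\qquad \sum_{l\in\beta^{-1}(j)}\rho'_{kl}q'_l&=\rho_{\alpha(k)j}\,q_j,\\
q'(\beta^{-1}(j))&=q_j, & \sum_{k\in\alpha^{-1}(i)}\rho'_{kl}p'_k&=\rho_{i\beta(l)}\,p_i .
\end{aligned}
\end{equation}
In words, the variances may vary inside block $(i,j)$, provided each row and each column of that block keeps the average $\rho_{ij}$. Then $x'_k=p'_kx_{\alpha(k)}/p_{\alpha(k)}$ and $y'_l=q'_ly_{\beta(l)}/q_{\beta(l)}$ solve \eqref{eq:sys} for $\theta'$, so that $F_{\theta'}=F_\theta$.

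\subsection{The spectral curve}

Use homogeneous coordinates $(\xi,\eta)$ on the complex space $\PP^L\times\PP^K$, with $x_i=\xi_i/\xi_0$ and $y_j=\eta_j/\eta_0$. Sums over $i$ and $j$ always start at $1$. Put
$$
U_i(\eta)=\eta_0-\sum_j\rho_{ij}\eta_j,\qquad V_j(\xi)=\xi_0-\sum_i\rho_{ij}\xi_i .
$$
Eliminating $t$ from \eqref{eq:sys} leaves $n-1$ bilinear equations:
\begin{equation}\label{eq:curve}
\frac{\xi_1U_1}{p_1}=\dots=\frac{\xi_LU_L}{p_L}=\frac{\eta_1V_1}{q_1}=\dots=\frac{\eta_KV_K}{q_K}.
\end{equation}
Let $\Gamma$ be their zero set. Write $\sigma$ for the common value in \eqref{eq:curve}, so that $t=\sigma/(\xi_0\eta_0)$. The linear combinations of the equations are the forms
\begin{equation}\label{eq:omega}
\omega=\sum_i\lambda_i\,\xi_iU_i+\sum_j\mu_j\,\eta_jV_j\qquad\text{with}\quad\sum_i\lambda_ip_i+\sum_j\mu_jq_j=0 .
\end{equation}
Apart from the weights and their signs, \eqref{eq:curve} describes the central curve of a linear program, whose geometry is studied in \cite{DSV}.

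\begin{definition}
The profile $\theta$ is \emph{regular} if the $n-1$ equations have independent differentials at every point of $\Gamma$. Equivalently, no form \eqref{eq:omega} with $(\lambda,\mu)\neq0$ has zero gradient at a point of $\Gamma$. The profile is \emph{nonresonant} if $p(I)\ne q(J)$ for all nonempty sets $I$ and $J$.
\end{definition}

Regularity says that the hyperdeterminant of the $(L+1)\times(K+1)\times(n-1)$ array of coefficients of \eqref{eq:curve} is nonzero \cite[Chapter 14]{GKZ}. We shall not use this description.

For any profile, $\Gamma$ is a smooth curve near the point $O=\{{\bf x}=0,{\bf y}=0\}$, with local coordinate $t$. Let $\cC$ be the normalization of the irreducible component through $O$. It is a connected compact Riemann surface, whose meromorphic functions we identify with their germs at $t=0$. Let $D_\xi$ and $D_\eta$ be the zero divisors of $\xi_0$ and $\eta_0$ on $\cC$. They bound the poles of the $x_i$ and of the $y_j$, respectively. Moreover,
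\begin{equation}\label{eq:bezout}
\deg D_\xi\le\binom{n-1}{K},\qquad \deg D_\eta\le\binom{n-1}{L}.
\end{equation}
Indeed, add a generic linear equation in $\eta$ to \eqref{eq:curve}. The resulting system has at least $\deg D_\eta$ isolated solutions. By the multihomogeneous B\'ezout inequality \cite{MS}, their number is at most the coefficient of $a^Lb^K$ in $b(a+b)^{n-1}$. The argument for $D_\xi$ is the same. In particular, $t$ and $g$ have degree at most $\Delta$ on $\cC$.

Two identities will be used below. The first holds for all vectors $\xi$ and $\eta$:
\begin{equation}\label{eq:dual}
\sum_j\eta_jV_j(\xi)-\sum_i\xi_iU_i(\eta)=\xi_0\sum_j\eta_j-\eta_0\sum_i\xi_i .
\end{equation}
The second holds on $\cC$. It follows from \eqref{eq:sys} and from $\sum_jv_j\,dy_j-\sum_ix_i\,du_i=dg$:
\begin{equation}\label{eq:res}
\frac{dg}{t}=\sum_jq_j\frac{dy_j}{y_j}-\sum_ip_i\frac{du_i}{u_i}.
\end{equation}

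\section{Estimation of the eigenvalues $\rho_{ij}$}\label{sec:est}

We first show that $F_\theta$ determines a regular profile, and then that finitely many moments suffice to estimate it. Two lemmas describe regular profiles. They are proved in Appendices \ref{app:gen} and \ref{app:kos}.

\begin{lemma}\label{lem:gen}
Fix ${\bf p}$ and ${\bf q}$ with $c\ne1$. There is a nonzero polynomial in $\brho$ such that $(\brho,{\bf p},{\bf q})$ is regular whenever this polynomial does not vanish.
\end{lemma}

\begin{lemma}\label{lem:kos}
Let $\theta$ be regular. Then $\Gamma=\cC$, equality holds in \eqref{eq:bezout}, and the following statements are true.
\begin{enumerate}
\item[(a)] The functions $1,y_1,\dots,y_K$ form a basis of the meromorphic functions on $\cC$ with poles bounded by $D_\eta$. The same holds for $1,x_1,\dots,x_L$ and $D_\xi$.
\item[(b)] Suppose a polynomial is affine in ${\bf x}$, affine in ${\bf y}$, and equal on $\cC$ to a constant multiple of $t$. Then it is a linear combination of the polynomials $x_iu_i$ and $y_jv_j$.
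\item[(c)] A canonical divisor of $\cC$ has degree $(K-2)\deg D_\xi+(L-2)\deg D_\eta$.
\item[(d)] The entries in any one row or column of $\brho$ are pairwise distinct.
\end{enumerate}
\end{lemma}

\subsection{Identifiability}

\begin{theorem}\label{th:main}
Let $\theta$ be a regular $L\times K$ profile with ratio $c\ne1$. Let $\theta'$ be an $L'\times K'$ profile with the same ratio and with $F_{\theta'}=F_\theta$.
\begin{enumerate}
\item[(i)] If $L'\le L$ and $K'\le K$, then $\theta'$ is a relabeling of $\theta$.
\item[(ii)] If $\theta'$ is regular, of any size, then $\theta'$ is a relabeling of $\theta$.
\item[(iii)] If $\theta'$ is nonresonant, of any size, then $\theta'$ is a subdivision of $\theta$.
\end{enumerate}
\end{theorem}

\begin{remark}
Nothing is assumed about the number of clusters of $F_\theta$. In (i) and (iii), the variances of the competitor $\theta'$ are arbitrary.
\end{remark}

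\begin{remark}
Take $L=N$, $K=M$ and $p_i=q_j=1/M$, with $N\neq M$. Then $F_\theta$ is the deterministic equivalent of \cite{HLN07} for an $N\times M$ matrix with an arbitrary array of variances. By Lemma \ref{lem:gen} and (i), almost every such array is determined by this single measure, up to permutations of its rows and columns.
\end{remark}

\begin{IEEEproof}
Call a profile \emph{tame} if $\eta_0$ and $\sum_j\eta_j$ have no common zero on $\cC$, and neither do $\xi_0$ and $\sum_i\xi_i$. This means that the pole divisors of $g$ and $f$ are exactly $D_\eta$ and $D_\xi$. The proof has four steps.

\emph{1) Nonresonant profiles are tame, and so are regular profiles with $c\ne1$.}

By symmetry, it is enough to consider a point $P\in\cC$ with coordinates $(\xi^*,\eta^*)$ such that $\eta^*_0=\sum_j\eta^*_j=0$. Put
$$
I=\{i:U_i(\eta^*)\ne0\},\qquad J=\{j\geq 1:\eta^*_j\ne0\}.
$$
The set $J$ is nonempty. By \eqref{eq:dual},
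\begin{equation}\label{eq:cancel}
\sum_{j\in J}\eta_j^*V_j(\xi)=\sum_{i\in I}\xi_iU_i(\eta^*)\qquad\text{for every }\xi .
\end{equation}
Parametrize $\cC$ near $P$ by holomorphic vectors $(\xi(s),\eta(s))$ equal to $(\xi^*,\eta^*)$ at $s=0$. Take $\xi=\xi(s)$ in \eqref{eq:cancel}, and substitute $V_j(\xi(s))=q_j\sigma(s)/\eta_j(s)$ and $\xi_i(s)=p_i\sigma(s)/U_i(\eta(s))$. Since $\sigma$ is not identically zero, we can divide by it and let $s\to0$. This gives $q(J)=p(I)$, which is impossible for a nonresonant profile.

Now suppose that the profile is regular and $c\ne1$. At $P$, identity \eqref{eq:dual} reads $(1-c)\sigma=0$. Hence $V_j(\xi^*)=0$ for $j\in J$, and $\xi_i^*=0$ for $i\in I$. Since $q(J)=p(I)$, the form
$$
\omega=\sum_{j\in J}\eta_jV_j-\sum_{i\in I}\xi_iU_i
$$
is a nontrivial form of type \eqref{eq:omega}. We have just seen that $\omega(\xi^*,\cdot)=0$, and \eqref{eq:cancel} says that $\omega(\cdot,\eta^*)=0$. Its gradient therefore vanishes at $P$, contrary to regularity.

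\emph{2) For a tame profile, $t$ and $g$ generate the function field of $\cC$.}

Let $\pi$ be the map from $\cC$ onto the Riemann surface of the subfield $\C(t,g)$. It is unramified at $O$, where $t$ has a simple zero. Let $P$ satisfy $\pi(P)=\pi(O)$, and put $e=\ord_Pt\ge1$. Near $P$ we have $g=t+O(t^2)$ and $f=ct+O(t^2)$. By tameness, all $x_i$ and $y_j$ are holomorphic at $P$. Thus \eqref{eq:sys} gives $\ord_Py_j\le e$ and $\ord_Pu_i\ge0$. Taking residues in \eqref{eq:res}, we find
$$
e=\sum_jq_j\,\ord_Py_j-\sum_ip_i\,\ord_Pu_i .
$$
The weights are positive and $\sum_jq_j=1$, so every $y_j$ has order $e$. Consequently ${\bf y}(P)=0$, then $u_i(P)=1$, and then ${\bf x}(P)=0$. Hence $P=O$, and $\pi$ has degree one.

\emph{3) The competitor is tame and has the same curve.}

The two profiles have the same germ $g$ and, by \eqref{eq:fg}, the same germ $f$. In cases (ii) and (iii), Steps 1 and 2 apply to both. Both curves are then the Riemann surface of the field $\C(t,g)$.

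In case (i), these steps apply to $\theta$. The function field of $\cC'$ contains $\C(t,g)$, so there is a map $\cC'\to\cC$ of some degree $\delta\ge1$. The pole divisor of $g$ on $\cC'$ has degree $\delta\binom{n-1}{L}$ and is bounded by $D'_\eta$. By \eqref{eq:bezout},
$$
\delta\binom{L+K-1}{L}\le\deg D'_\eta\le\binom{L'+K'-1}{L'}\le\binom{L+K-1}{L}.
$$
Thus $\delta=1$, and the pole divisor of $g$ equals $D'_\eta$. The same argument applies to $f$.

In all three cases we may therefore identify $\cC'$ with $\cC$, in such a way that $O'=O$, $D'_\xi=D_\xi$ and $D'_\eta=D_\eta$.

\emph{4) Identification of the blocks.}

The functions $x'_k$ and $y'_l$ have poles bounded by $D_\xi$ and $D_\eta$, and they vanish at $O$. By Lemma \ref{lem:kos}(a), each $x'_k$ is a linear combination of the $x_i$, and each $y'_l$ is a linear combination of the $y_j$. Fix $k$ and write
$$
x'_k=\sum_ia_ix_i,\qquad u'_k=1-\sum_jb_jy_j .
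$$
Since $x'_ku'_k=p'_kt$, Lemma \ref{lem:kos}(b) gives a polynomial identity
$$
\Big(\sum_ia_ix_i\Big)\Big(1-\sum_jb_jy_j\Big)=\sum_i\lambda_ix_iu_i+\sum_j\mu_jy_jv_j .
$$
The linear terms give $\lambda_i=a_i$ and $\mu_j=0$. The bilinear terms then give $a_ib_j=a_i\rho_{ij}$ for all $i$ and $j$. The rows of $\brho$ are distinct by Lemma \ref{lem:kos}(d), so exactly one $a_i$ is nonzero. Call its index $\alpha(k)$. We obtain
$$
u'_k=u_{\alpha(k)},\qquad x'_k/p'_k=x_{\alpha(k)}/p_{\alpha(k)} .
$$
In the same way, $v'_l=v_{\beta(l)}$ and $y'_l/q'_l=y_{\beta(l)}/q_{\beta(l)}$ for some index $\beta(l)$.

Substitute these expressions into $\sum_kx'_k=\sum_ix_i$, $\sum_ly'_l=\sum_jy_j$, $u'_k=u_{\alpha(k)}$ and $v'_l=v_{\beta(l)}$. The $x_i$ are linearly independent, and so are the $y_j$. Comparing coefficients gives the four relations \eqref{eq:sub}, and in particular $\alpha$ and $\beta$ are onto. This proves (iii). In case (i), these surjections must be bijections. In case (ii) they are injective, because Lemma \ref{lem:kos}(a) for $\theta'$ forbids two of the $x'_k$, or two of the $y'_l$, to be proportional.
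\end{IEEEproof}

\begin{remark}\label{rem:sheets}
The variances can be seen on the other sheets of $g$. For a regular profile, let $P_{ij}\in\cC$ be the point $\xi=(\rho_{ij},{\bf e}_i)$, $\eta=(\rho_{ij},{\bf e}_j)$, where ${\bf e}_i$ and ${\bf e}_j$ are basis vectors. By Lemma \ref{lem:kos}(d), only $U_i$ and $V_j$ vanish there among the forms $U_k$ and $V_l$. Suppose $\rho_{ij}>0$. The functions $u_i$, $v_j$, $x_k$ $(k\ne i)$ and $y_l$ $(l\ne j)$ are affine coordinates centered at $P_{ij}$. On $\cC$ each of them has the same order as $t$, so $t$ is a local coordinate. Then \eqref{eq:res} shows that $g$ has a branch
$$
g(t)=\frac1{\rho_{ij}}+(1-p_i-q_j)\,t+O(t^2).
$$
\end{remark}

\subsection{The estimator}

From now on $L$ and $K$ are known. Put $r=2\Delta^2$, ${\bf m}=(m_1,\dots,m_r)^T$ and $\hat{\bf m}=(\hat m_1,\dots,\hat m_r)^T$. Let $\mathcal T_N$ be the set of all $L\times K$ profiles with ratio $N/M$. Our estimator is any measurable $\hat\theta_N\in\mathcal T_N$ such that
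\begin{equation}\label{eq:est}
\|\hat{\bf m}-{\bf m}(\hat\theta_N)\|^2\le\inf_{\vartheta\in\mathcal T_N}\|\hat{\bf m}-{\bf m}(\vartheta)\|^2+M^{-3}.
\end{equation}
It uses no prior bound on the variances or on the block sizes.

\begin{theorem}\label{th:cons}
Let Assumptions \ref{a1}--\ref{a3} hold, with $\theta$ regular and $c\ne1$. Then, after relabeling, $\hat\theta_N\to\theta$ almost surely.
\end{theorem}

\begin{IEEEproof}
\emph{1) The first $r-1$ moments determine $\theta$.}

Let $\theta'$ have ratio $c$, with $L'\le L$ and $K'\le K$. Suppose that $m_k(\theta')=m_k(\theta)$ for $k<r$, so that $g-g'=O(t^{r+1})$. Let $Q(t,w)$ be the irreducible polynomial with $Q(t,g')=0$. By \eqref{eq:bezout}, its degree in each variable is at most $\Delta$.

Any polynomial in $(t,g)$ with these degree bounds has at most $2\Delta^2=r$ poles on $\cC$. If it is $O(t^{r+1})$ at $O$, it is therefore zero. This gives $Q(t,g)=0$. If $g\neq g'$, Taylor's formula yields $\partial_wQ(t,g)=O(g-g')$, and hence $\partial_wQ(t,g)=0$ as well. This contradicts the irreducibility of $Q$. Thus $g=g'$, and $\theta'$ is a relabeling of $\theta$ by Theorem \ref{th:main}(i).

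\emph{2) Convergence.}

Let $\theta_N=(\brho,(N_i/M),(M_j/M))\in\mathcal T_N$. Comparing with $\theta_N$ in \eqref{eq:est} and using \eqref{eq:mom}, we get ${\bf m}(\hat\theta_N)\to{\bf m}(\theta)$ almost surely. Fix an outcome where this holds.

Every subsequence has a further subsequence along which $\hat{\bf p}$ and $\hat{\bf q}$ converge. Call a row or column block negligible if its size tends to zero. Since $m_1(\hat\theta_N)$ is bounded, the variances outside the negligible blocks are bounded, and we may assume that they converge. These limits define a profile $\theta'$ with ratio $c$, $L'\le L$ and $K'\le K$.

Let $\tilde\theta_N$ be obtained from $\hat\theta_N$ by setting all variances in negligible blocks to zero. The $m_k$ are polynomials, and blocks of size zero drop out of \eqref{eq:sys}. Hence $m_k(\tilde\theta_N)\to m_k(\theta')$ for every $k$, and $F_{\tilde\theta_N}\to F_{\theta'}$ weakly. By the rank inequality \cite[Theorem A.44]{BS} and Theorem \ref{th:lsd}, the distribution functions of $F_{\hat\theta_N}$ and $F_{\tilde\theta_N}$ differ by at most the total size of the negligible blocks. Thus $F_{\hat\theta_N}\to F_{\theta'}$ weakly.

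The moments of order $r$ are bounded, so the lower moments pass to the limit: $m_k(\theta')=m_k(\theta)$ for $k<r$. By Step 1, no block is negligible and $\theta'$ is a relabeling of $\theta$.
\end{IEEEproof}

\begin{remark}\label{rem:few}
Far fewer statistics suffice for identification. Let $d=LK+L+K-2$ be the number of parameters, and fix a regular $\theta$ with $c\ne1$. For almost every $(t_0,\dots,t_d)\in(-\infty,0)^{d+1}$, the values $g(t_0),\dots,g(t_d)$ determine $\theta$, up to relabeling, among $L\times K$ profiles of ratio $c$.

This follows from a dimension count of the kind used in \cite{Sontag}. For $t<0$, the substitution $x_i=te^{a_i}$, $y_j=te^{b_j}$ turns \eqref{eq:sys} into the critical point equations of a strictly convex function. So the solution in Theorem \ref{th:lsd} is the only one with negative coordinates, and $g'(t)$ is semialgebraic in $(\theta',t)$. If $\theta'$ is not a relabeling of $\theta$, then $g-g'$ is a nonzero analytic semialgebraic function, with finitely many zeros on $(-\infty,0)$. The tuples $(\theta',t_0,\dots,t_d)$ that violate the claim thus form a semialgebraic set of dimension at most $d$. Its projection to $\mathbb R^{d+1}$ has measure zero.
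\end{remark}

\section{Fluctuations of the estimator}\label{sec:clt}

Label $\hat\theta_N$ so that it is closest to $\theta$. The difference $\hat\theta_N-\theta_N$ lies in the $d$-dimensional space of variations $(\dot\brho,\dot{\bf p},\dot{\bf q})$ with $\sum_i\dot p_i=\sum_j\dot q_j=0$. We use all entries except $\dot p_L$ and $\dot q_K$ as coordinates on this space. Let ${\bf J}$ be the corresponding $r\times d$ Jacobian matrix of ${\bf m}$ at $\theta$.

\begin{theorem}\label{th:clt}
Let Assumptions \ref{a1}, \ref{a2} and 3b hold. Suppose that $\theta$ is regular, $c\ne1$ and all $\rho_{ij}>0$. Then ${\bf J}$ has rank $d$, and
$$
M(\hat\theta_N-\theta_N)\xrightarrow{\mathcal D}\mathcal N_d(0,\boldsymbol\Theta),\qquad
\boldsymbol\Theta=({\bf J}^T{\bf J})^{-1}{\bf J}^T{\bf W}{\bf J}({\bf J}^T{\bf J})^{-1}.
$$
The entries of the $r\times r$ matrix ${\bf W}$ are given by
\begin{equation}\label{eq:W}
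\sum_{k,l\ge1}W_{kl}\frac{t^ks^l}{kl}=-\log\det\big({\bf I}_L-ts\,{\bf D}\brho\,{\bf E}\brho^T\big),
\end{equation}
where ${\bf D}=\mathrm{diag}\big(\frac{p_i}{u_i(t)u_i(s)}\big)$ and ${\bf E}=\mathrm{diag}\big(\frac{q_j}{v_j(t)v_j(s)}\big)$.
\end{theorem}

\begin{remark}
The rate $M$ cannot be improved locally uniformly, even if ${\bf A}_N$ and ${\bf B}_N$ are known. Changing $\rho_{11}$ by $h/M$ produces a Kullback--Leibler divergence of order $N_1M_1h^2/M^2=O(h^2)$, so the two-point bound applies.
\end{remark}

The proof has three parts. The first is standard, and formula \eqref{eq:W} with $s=t$ is due to \cite{HLN08}. The second, on the rank of ${\bf J}$, uses the geometry of $\cC$. The third transfers the limit to the estimator.

\subsection{Fluctuations of the moments}

Wick's formula expresses the joint cumulant of $M\hat m_{k_1},\dots,M\hat m_{k_b}$ as a finite sum over connected oriented maps \cite[Chapter 3]{LZ}. These maps are bipartite, with row and column vertices. They have $b$ faces of degrees $2k_1,\dots,2k_b$, each rooted at a row corner.

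To define the weight of a map, label its row vertices by indices $i$ and its column vertices by indices $j$. Multiply the factors $N_i/M$ and $M_j/M$ over the vertices and $\rho_{ij}$ over the edges, and sum over the labels. By Euler's formula, a map of genus $\gamma$ contributes its weight times $M^{2-2\gamma-b}$. In particular, cumulants of order $b\ge3$ tend to zero.

For $b=1$, the maps of genus zero are plane trees. Give each edge a factor $t$ and omit the weight of the root. Decomposition at the root shows that the generating series of trees with root label $i$ or $j$ are $1/u_i$ and $1/v_j$, computed at $\theta_N$. By \eqref{eq:fg}, this gives $\mathbb E\hat m_k=m_k(\theta_N)+O(M^{-2})$.

For $b=2$, a map of genus zero is a cycle of length $2\ell$, with a plane tree attached on each side of each vertex. Division by $kl$ removes the two roots. Marking instead one of the $\ell$ row vertices of the cycle, we see that these maps contribute $\ell^{-1}\tr(ts\,{\bf D}\brho{\bf E}\brho^T)^\ell$ to the limiting series. Summing over $\ell$ gives \eqref{eq:W}. Therefore
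\begin{equation}\label{eq:cltm}
{\bf w}_N\triangleq M\big(\hat{\bf m}-{\bf m}(\theta_N)\big)\xrightarrow{\mathcal D}\mathcal N_r(0,{\bf W}).
\end{equation}

\subsection{Rank of the Jacobian matrix}

Consider the function
$$
\Phi=-\sum_ip_i\log u_i-\sum_jq_j\log v_j-\frac{{\bf x}^T\brho\,{\bf y}}{t},
$$
which is, up to sign, the equivalent of the mutual information in \cite{HLN07}. Its partial derivatives in ${\bf x}$ and ${\bf y}$ vanish at the solution of \eqref{eq:sys}. Along that solution we thus have $d\Phi/dt={\bf x}^T\brho{\bf y}/t^2$, and $\Phi=\sum_km_kt^k/k$. For the same reason, a variation of the parameters changes $\Phi$ by
\begin{equation}\label{eq:dot}
\dot\Phi=\frac{{\bf x}^T\dot\brho\,{\bf y}}{t}-\sum_i\dot p_i\log u_i-\sum_j\dot q_j\log v_j .
\end{equation}

Suppose that this variation lies in the kernel of ${\bf J}$. Then $d\dot\Phi$ is a meromorphic differential on $\cC$ that vanishes to order at least $r$ at $O$. The first term of \eqref{eq:dot} equals $\sum_{i,j}\dot\rho_{ij}\xi_i\eta_j/\sigma$. Since $\sum_i\dot p_i=\sum_j\dot q_j=0$, we may replace $u_i$ and $v_j$ by $U_i$ and $V_j$ in the other terms. These forms vanish only where $\sigma$ does.

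Hence all poles of $d\dot\Phi$ are zeros of $\sigma$, and a pole at $P$ has order at most $1+\ord_P\sigma$. The form $\sigma$ has $\Delta$ zeros, so there are at most $2\Delta$ poles, counted with multiplicity. If $d\dot\Phi$ were nonzero, Lemma \ref{lem:kos}(c) would bound the number of its zeros by
$$
K\deg D_\xi+L\deg D_\eta\le n\Delta\le\Delta^2<r .
$$
Thus $d\dot\Phi=0$.

At the point $P_{ij}$ of Remark \ref{rem:sheets}, the forms $U_i$ and $V_j$ have the same positive order as $\sigma$, and the other forms $U_k$ and $V_l$ do not vanish. The residue of $d\dot\Phi$ there is $-(\dot p_i+\dot q_j)\,\ord_{P_{ij}}\sigma$. So $\dot p_i+\dot q_j=0$ for all $i$ and $j$. As both vectors have sum zero, $\dot{\bf p}=0$ and $\dot{\bf q}=0$.

Since $\dot\Phi$ vanishes at $O$, it follows that ${\bf x}^T\dot\brho{\bf y}=0$ on $\cC$. By Lemma \ref{lem:kos}(b), this polynomial is a combination of the $x_iu_i$ and $y_jv_j$. It has no linear terms, so the combination is trivial and $\dot\brho=0$. Hence ${\bf J}$ has rank $d$.

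\subsection{Fluctuations of the estimates}

Put ${\bf h}_N=M(\hat\theta_N-\theta_N)$. By \eqref{eq:est} and \eqref{eq:cltm}, we have ${\bf m}(\hat\theta_N)-{\bf m}(\theta_N)=O_P(1/M)$. Theorem \ref{th:cons} and the injectivity of ${\bf J}$ then give ${\bf h}_N=O_P(1)$. Uniformly for bounded ${\bf h}$,
$$
M\big(\hat{\bf m}-{\bf m}(\theta_N+{\bf h}/M)\big)={\bf w}_N-{\bf J}{\bf h}+o(1).
$$
Let ${\bf h}_N^*=({\bf J}^T{\bf J})^{-1}{\bf J}^T{\bf w}_N$. All entries of $\theta$ are positive, so $\theta_N+{\bf h}^*_N/M\in\mathcal T_N$ with probability tending to one. Comparison with this point in \eqref{eq:est} yields
$$
\|{\bf J}({\bf h}_N-{\bf h}_N^*)\|^2=\|{\bf w}_N-{\bf J}{\bf h}_N\|^2-\|{\bf w}_N-{\bf J}{\bf h}^*_N\|^2\le o_P(1).
$$
Thus ${\bf h}_N={\bf h}_N^*+o_P(1)$, and Theorem \ref{th:clt} follows from \eqref{eq:cltm}. \hfill$\blacksquare$

\section{Examples and the Hermitian case}\label{sec:ex}

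\subsection{One column block}

For $K=1$, a profile is regular exactly when the $\rho_{i1}$ are distinct. Necessity is Lemma \ref{lem:kos}(d). Conversely, if a form \eqref{eq:omega} has zero gradient in $\xi$, then $\lambda_iU_i=0$ for all $i$, and $\mu_1\eta_1=0$. When the $\rho_{i1}$ are distinct, at most one of $U_1,\dots,U_L,\eta_1$ vanishes at any point. So at most one coefficient is nonzero, and the constraint in \eqref{eq:omega} makes it zero too. For $K=1$, regularity is therefore the assumption of distinct eigenvalues made in \cite{YKN}.

\subsection{Profiles with the same spectrum}

Let
$$
\brho=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad {\bf p}=(a,c-a),\qquad {\bf q}=(b,1-b).
$$
In the Gaussian case, ${\bf Z}_N$ is distributed as a standard Gaussian matrix plus an independent one supported on an $N_1\times M_1$ corner. The first summand is unitarily invariant on both sides. The law of the singular values of the sum therefore depends on the corner only through its nonzero singular values, and these are unchanged by transposing the corner. So $a$ and $b$ can be exchanged whenever the transposed corner fits.

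If $a\ne b$ are both smaller than $\min(c,1)$, we obtain two $2\times2$ profiles with the same spectrum, neither a relabeling of the other. Regularity thus cannot be omitted from Theorem \ref{th:main}, even for positive variances with distinct rows and distinct columns.

Now take $a<b=1<c$ and discard the empty column block. The profile is regular, with $K=1$. Exchanging $a$ and $b$ gives a $2\times2$ profile whose two column blocks have different average variances, so it is not a subdivision of the first. It is resonant, since $p'_1=1$. Nonresonance thus cannot be omitted from Theorem \ref{th:main}(iii).

\subsection{Hermitian block profiles}

Consider an $N\times N$ Hermitian Gaussian matrix with independent centered entries on and above the diagonal, of variance $s_{ij}/N$ on block $(i,j)$. Here ${\bf S}=(s_{ij})$ is a symmetric $L\times L$ matrix, and the blocks have limiting proportions $p_i>0$ with sum one. The limiting spectral distribution $F$ is given by \cite{Girko,AEK}
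\begin{equation}\label{eq:qve}
\int\frac{F(d\lambda)}{z-\lambda}=\sum_iy_i,\qquad y_i\Big(z-\sum_js_{ij}y_j\Big)=p_i,\qquad y_i\sim\frac{p_i}z\quad(z\to\infty).
\end{equation}

\begin{theorem}\label{th:herm}
For every ${\bf p}$, there is a nonzero polynomial in the entries of the symmetric matrix ${\bf S}$ with the following property. Whenever it does not vanish, $F$ determines $({\bf S},{\bf p})$, up to a permutation of the blocks, among all Hermitian profiles with at most $L$ blocks.
\end{theorem}

The proof is in Appendix \ref{app:herm}.

\section{Discussion}\label{sec:disc}

The estimator of \cite{YKN} needs neither separated clusters nor known multiplicities. For regular block profiles with $c\ne1$, we have shown that the structure of the columns need not be known either. The singular values of one matrix give all $LK$ eigenvalues of its covariance and all block proportions, at the same rate $M$ in the Gaussian case.

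Some questions remain open. We do not claim that regularity is necessary. It fails, for instance, when a row of $\brho$ has two equal entries, and we have not classified the profiles that share a spectrum. The case $c=1$, where transposition is a further ambiguity, is not covered. Finally, \eqref{eq:est} is a nonconvex problem involving many moments, and we make no claim about its numerical behavior. Remark \ref{rem:few} suggests that a practical method should use a few values of the Stieltjes transform instead.

\appendices

\section{Proof of Lemma \ref{lem:gen}}\label{app:gen}

Allow $\brho$ to be complex. The matrices for which regularity fails form an algebraic set, because projection along projective factors preserves algebraic sets. It is enough to show that this set has measure zero in $\C^{LK}$.

First consider points of $\Gamma$ with $\sigma\ne0$. There $\xi_i\eta_j\neq0$ for all $i,j\ge1$. The derivative of a form \eqref{eq:omega} with respect to $\rho_{ij}$ is $-(\lambda_i+\mu_j)\xi_i\eta_j$. If all these derivatives vanish, then $\lambda_i=\kappa$ and $\mu_j=-\kappa$ for a constant $\kappa$. The constraint in \eqref{eq:omega} gives $\kappa(c-1)=0$, so $\kappa=0$. The equations therefore have independent differentials as functions of $(\brho,\xi,\eta)$. By the parametric form of Sard's theorem, for almost every $\brho$ they have independent differentials in $(\xi,\eta)$ at all such points.

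Now consider points with $\sigma=0$. For almost every $\brho$, any $K+1$ of the forms $U_1,\dots,U_L,\eta_1,\dots,\eta_K$ are independent. Indeed, the relevant determinants are, up to sign, the nonzero polynomials $\det[{\bf 1},\brho_{IJ}]$ with $|I|=|J|+1$. Likewise, any $L+1$ of the forms $\xi_1,\dots,\xi_L,V_1,\dots,V_K$ are independent.

At any point, at most $K$ forms of the first list and at most $L$ of the second can then vanish. If $\sigma=0$, all $n$ products $\xi_iU_i$ and $\eta_jV_j$ vanish, so exactly one factor vanishes in each. The gradient of each product is a nonzero multiple of its vanishing factor, regarded as a linear form. These $n$ forms are independent. Hence no nontrivial form \eqref{eq:omega} has zero gradient there. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:kos}}\label{app:kos}

We use the classical Koszul argument for complete intersections; see \cite{Hart} for the cohomology of projective space and for adjunction. By regularity, $\Gamma$ is a smooth complete intersection of $n-1$ divisors of bidegree $(1,1)$ in $\PP^L\times\PP^K$. Its twisted ideal sheaf has the resolution
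$$
0\to\mathcal K_{n-1}\to\dots\to\mathcal K_1\to\mathcal I_\Gamma(a,b)\to0,\qquad \mathcal K_k=\cO(a-k,b-k)^{\oplus\binom{n-1}k}.
$$
Take $a,b\in\{0,1\}$ and $k\ge1$. If $a-k$ and $b-k$ are both negative, the K\"unneth formula shows that $\mathcal K_k$ has no cohomology in degrees less than $n$. The remaining bundles are $\cO(0,-1)$ and $\cO(-1,0)$, which have no cohomology, and $\cO$, which has only $H^0$.

Thus $H^k(\mathcal K_k)=0$ for $1\le k\le n-1$, and $H^{k-1}(\mathcal K_k)=0$ for $2\le k\le n-1$. Splitting the resolution into short exact sequences gives
$$
H^1(\mathcal I_\Gamma(a,b))=0,\qquad H^0(\mathcal K_1)\to H^0(\mathcal I_\Gamma(a,b))\ \text{ is onto}.
$$

For $(a,b)=(0,0)$, this shows that the holomorphic functions on $\Gamma$ are constant. So $\Gamma$ is connected and equals $\cC$, and B\'ezout's theorem gives equality in \eqref{eq:bezout}. For $(0,1)$, it shows that the linear forms in $\eta$ restrict bijectively onto the sections of $\cO_\Gamma(0,1)$. Division by $\eta_0$ gives the first half of (a), and the case $(1,0)$ gives the second.

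For $(1,1)$, it shows that the bilinear forms vanishing on $\Gamma$ are exactly the forms \eqref{eq:omega}. To deduce (b), subtract a multiple of $x_1u_1$ and homogenize. By adjunction, the canonical bundle of $\Gamma$ is $\cO_\Gamma(K-2,L-2)$, which gives (c).

For (d), suppose that $\rho_{ij}=\rho_{kj}$ with $i\ne k$. The points
$$
\eta=(\rho_{ij},{\bf e}_j),\qquad \xi=\big(\rho_{ij}(a+b),\,a{\bf e}_i+b{\bf e}_k\big),\qquad [a:b]\in\PP^1,
$$
form a line in $\Gamma$ on which $\sigma=0$. This is impossible, since $\Gamma$ is irreducible and $t$ is not identically zero on it. The argument for rows is symmetric. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:herm}}\label{app:herm}

The case $L=1$ is immediate, so let $L\ge2$. Put $g=\sum_iy_i$ and $h_i=z-\sum_js_{ij}y_j$. With $z=\zeta/\eta_0$ and $y_i=\eta_i/\eta_0$, the equations in \eqref{eq:qve} define $L$ quadrics in $\PP^{L+1}$:
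$$
\eta_iH_i=p_i\eta_0^2,\qquad H_i=\zeta-\sum_js_{ij}\eta_j .
$$

\emph{1) The generic curve.} Assume that all principal submatrices ${\bf S}_I$ are invertible. The solutions with $\eta_0=0$ are then the points $P_I$, for $I\subset\{1,\dots,L\}$, given by $\zeta=1$, $\eta_I={\bf S}_I^{-1}{\bf 1}$ and $\eta_i=0$ for $i\notin I$. Assume also that at each $P_I$ exactly one of $\eta_i$ and $H_i$ vanishes for each $i$, and that
\begin{equation}\label{eq:diag}
\sum_is_{ii}({\bf S}^{-1}{\bf 1})_i\ne1 .
\end{equation}
These conditions hold for ${\bf S}={\bf I}_L$, hence outside a proper algebraic set. We further require distinct entries in each column of ${\bf S}$.

The intersection is then smooth at every $P_I$, with local coordinate $\eta_0$. Where $\eta_0\ne0$, the derivative of the $i$th equation in $s_{ii}$ is $-\eta_i^2\ne0$. As in Appendix \ref{app:gen}, the intersection is therefore a smooth curve $\cC$ for ${\bf S}$ outside a proper algebraic set.

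Being a smooth complete intersection, $\cC$ is connected, nondegenerate and linearly normal, and the quadrics containing it are spanned by its equations. The function $z$ has simple poles at the $2^L$ points $P_I$ and no others. The functions with at most these poles have the basis $1,z,y_1,\dots,y_L$.

For any Hermitian profile, we have
\begin{equation}\label{eq:hres}
z\,dg=\sum_ip_i\frac{dy_i}{y_i}+\frac12\,d({\bf y}^T{\bf S}{\bf y}).
\end{equation}
At $P_I$, the order of $y_i$ is $-1$ for $i\in I$ and $1$ otherwise. The residue of $z\,dg$ is thus $1-2p(I)$. This distinguishes $P_\emptyset$ from all other poles of $z$. Since these poles are simple, the map from $\cC$ to the Riemann surface of $\C(z,g)$ has degree one.

\emph{2) The competitor.} Let $({\bf S}',{\bf p}')$ have $L'\le L$ blocks and the same $F$. The component of its intersection of quadrics that carries the solution \eqref{eq:qve} has degree at most $2^{L'}$. Its normalization covers $\cC$, on which $z$ has degree $2^L$. Hence $L'=L$, the covering has degree one, and the zero divisor of $\eta_0'$ is the pole divisor of $z$.

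Each $y'_k$ is therefore a combination of $1,z,y_1,\dots,y_L$. It vanishes at $P_\emptyset$, so only the $y_i$ occur. Fix $k$, and write $y'_k=\sum_ia_iy_i$ and $h'_k=z-\sum_jb_jy_j$. The quadric $y'_kh'_k-p'_k$ vanishes on $\cC$. Its terms in $zy_i$ show that it equals $\sum_ia_i(y_ih_i-p_i)$. Consequently
$$
a_ib_j+a_jb_i=(a_i+a_j)s_{ij}\qquad\text{for all }i,j.
$$

Suppose that all $a_i$ are nonzero. Then $b_i=s_{ii}$ for every $i$. By \eqref{eq:diag}, $h'_k$ has a pole at $P_{\{1,\dots,L\}}$, so $y'_k$ has a zero there. Every $y'_l$ has order at least $-1$ at that point. Identity \eqref{eq:hres} for the competitor then gives a residue larger than $-1$, whereas this residue equals $-1$.

Hence some $a_j$ is zero, and $s_{ij}=b_j$ whenever $a_i\ne0$. The entries of column $j$ are distinct, so exactly one $a_i$ is nonzero. The behavior at $P_\emptyset$ gives $y'_k/p'_k=y_i/p_i$, and then $h'_k=h_i$. Since $\sum_ky'_k=\sum_iy_i$ and the $y_i$ are independent, the map $k\mapsto i$ is a bijection that preserves the proportions. The equalities $h'_k=h_i$ then identify ${\bf S}'$ with ${\bf S}$. \hfill$\blacksquare$

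\end{document}
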